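# AdaDelta: A Short Proof of Convergence in Direction to the Maximum-Margin Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear classification of separable data with the exponential loss, the continuous AdaDelta flow is known to converge in direction to the hard-margin SVM solution $\hat w$. Semler deduced this from a general theorem on adaptive flows for homogeneous networks. We give a direct proof consisting of two short calculations, with no appeal to any implicit-bias theorem. It covers every separable dataset and every initialisation, and it gives the estimate $\theta(t)=\hat w\log t+O(\sqrt{\log t})$.

**Contents**

1. The AdaDelta algorithm
2. AdaDelta in continuous time
3. Convergence to the maximum margin

## 1 The AdaDelta algorithm

AdaDelta [1] rescales each coordinate of the gradient using two moving averages, one of squared updates and one of squared gradients. Its hyperparameters are a decay rate $\rho\in[0,1)$, a stability constant $\varepsilon>0$ and, in common implementations, a learning rate $\eta$. Squares, roots and quotients of vectors are taken elementwise, and $\odot$ is the elementwise product.

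**Algorithm 1** AdaDelta

```
D ← 0, G ← 0
repeat
    g ← ∇L(θ)
    G ← ρG + (1 − ρ)g²
    h ← √((ε + D)/(ε + G))
    D ← ρD + (1 − ρ)h²g²
    θ ← θ − η h ⊙ g
```

Semler [2, Corollary 8] showed that the continuous version of this algorithm maximises the margin of a linear classifier. That proof shows that the loss vanishes, that $h\to1$, and that $\frac{d}{dt}\log h$ is integrable. It then invokes a theorem of Wang et al. [3], whose proof constructs a surrogate margin and a sequence of approximate KKT points. Englert, Lazić and Semler [4] later treated definable homogeneous networks that have reached perfect training accuracy. Our subject is the theorem of [2], so we consider only the continuous flow and linear classifiers.

We borrow two ideas. Identity (5) below is from the proof of Lemma 4 in [2], and we rederive it in one line. Tracking the residual $\theta(t)-\hat w\log t$ through the SVM multipliers, with the help of $se^{-s}\le1$, is the method of Soudry et al. [5] for gradient descent. They bound the residual by $O(\log\log t)$. This is sharper than our bound, but it needs a separate analysis of degenerate datasets, in which a support vector has multiplier zero.

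The simplification here is to ask only that the derivative of the squared residual be at most $C/t$. This can be checked one data point at a time, whether or not the dataset is degenerate, and it is enough to determine the direction. We never have to show separately that the loss vanishes, that the norm diverges or that the normalised margin converges. The first two of these steps are needed even in the short steepest-descent argument of Gunasekar et al. [6].

## 2 AdaDelta in continuous time

We use the flow defined in [2]. Throughout, $\lambda=1-\rho\in(0,1]$ and $g(t)=\nabla\mathcal L(\theta(t))$.

**Definition 1** (AdaDelta flow). *An AdaDelta flow is a function $\theta:[0,\infty)\to\mathbb R^p$, with arbitrary initial value, such that*

$$\dot\theta(t)=-h(t)\odot g(t),\qquad h(t)=\sqrt{\frac{\varepsilon+D(t)}{\varepsilon+G(t)}},$$

*where*

$$D(t)=\int_0^t\lambda e^{-\lambda(t-\tau)}h(\tau)^2g(\tau)^2\,d\tau,\qquad G(t)=\lambda e^{-\lambda t}g(0)^2+\int_0^t\lambda e^{-\lambda(t-\tau)}g(\tau)^2\,d\tau .$$

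The functions $D$ and $G$ are continuous and nonnegative, so the conditioner $h$ is continuous and positive. Hence $\theta$, $D$, $G$ and $h$ are continuously differentiable, and

$$\dot D=\lambda(h^2g^2-D),\qquad \dot G=\lambda(g^2-G). \tag{1}$$

## 3 Convergence to the maximum margin

The setting is that of [2], with the labels absorbed into the data points $x_1,\dots,x_N\in\mathbb R^p$.

**Assumption 2.**

1. *Some $\theta_*\in\mathbb R^p$ satisfies $x_n\cdot\theta_*>0$ for every $n$.*
2. *The classifier is $x\mapsto x\cdot\theta$ and the loss is $\mathcal L(\theta)=\sum_{n=1}^N e^{-x_n\cdot\theta}$.*

The maximum-margin solution $\hat w$ is the minimiser of $\frac12|w|^2$ subject to $x_n\cdot w\ge1$ for all $n$. It is nonzero, and we use only its KKT conditions:

$$\hat w=\sum_n\alpha_nx_n,\qquad \alpha_n\ge0,\qquad x_n\cdot\hat w\ge1\ \text{ with equality if }\alpha_n>0. \tag{2}$$

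(For completeness, here is the textbook justification. By separability, $\sum_n\alpha_n-\frac12|\sum_n\alpha_nx_n|^2$ tends to $-\infty$ as $|\alpha|\to\infty$ with $\alpha\ge0$, so it attains a maximum on $\alpha\ge0$. The first-order conditions there are (2). Every feasible $w$ then satisfies $\hat w\cdot(w-\hat w)=\sum_n\alpha_n(x_n\cdot w-1)\ge0$, so this $\hat w$ is the unique minimiser.)

The proof has two steps:

- A flow with bounded gradient, whose conditioner tends to 1 exponentially fast, stays close to $\hat w\log t$.
- Every AdaDelta flow has these two properties.

**Theorem 3** (Sufficient conditions for maximum-margin convergence). *Under Assumption 2, let $\theta:[0,\infty)\to\mathbb R^p$ be a continuously differentiable solution of $\dot\theta(t)=-a(t)\odot g(t)$. Suppose that:*

- *$g$ is bounded;*
- *for some $c>0$, every component of $a$ satisfies $a(t)_i=1+O(e^{-ct})$.*

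*Then $\theta(t)=\hat w\log t+O(\sqrt{\log t})$ as $t\to\infty$.*

*Proof.* For $t\ge1$, put

$$r(t)=\theta(t)-\hat w\log t,\qquad s_n=x_n\cdot r(t).$$

By the hypotheses, $\dot\theta=-g+O(e^{-ct})$. In particular $\dot\theta$ is bounded, so $|r|=O(t)$, and the error term contributes only $O(te^{-ct})=O(1/t)$ to $r\cdot\dot r$. Substituting $-g=\sum_n t^{-x_n\cdot\hat w}e^{-s_n}x_n$ and $\hat w=\sum_n\alpha_nx_n$ gives

$$\frac12\frac{d}{dt}|r|^2=r\cdot\Big(-g-\frac{\hat w}{t}\Big)+O\Big(\frac1t\Big)=\frac1t\sum_{n=1}^N s_n\big(t^{1-x_n\cdot\hat w}e^{-s_n}-\alpha_n\big)+O\Big(\frac1t\Big). \tag{3}$$

By (2), each summand is bounded above by a constant:

- If $\alpha_n=0$, it is $s_ne^{-s_n}$ times a number in $(0,1]$, so it is at most $1$.
- If $\alpha_n>0$, it is $s_n(e^{-s_n}-\alpha_n)$. This is a fixed continuous function of $s_n$ that tends to $-\infty$ as $s_n\to\pm\infty$, so it is bounded above.

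Thus $\frac{d}{dt}|r|^2\le C/t$ for some constant $C$, and integrating gives

$$|r(t)|^2\le|r(1)|^2+C\log t. \tag{4}$$

□

It remains to check the two conditions for AdaDelta.

**Lemma 4** (The gradient is bounded and the conditioner tends to 1 exponentially fast). *For an AdaDelta flow under Assumption 2, there are constants $M,c>0$ such that $|g(t)|\le M$ and $0\le1-h(t)_i\le e^{-ct}$ for all $t\ge0$ and all $i$.*

*Proof.* We have $\frac{d}{dt}\mathcal L(\theta(t))=-\sum_ih_ig_i^2\le0$, so

$$|g(t)|\le\mathcal L(\theta(t))\max_n|x_n|\le\mathcal L(\theta(0))\max_n|x_n|=:M.$$

Fix a coordinate and omit its index. The formula for $G$ gives $0\le G\le M^2$. Differentiating $(\varepsilon+G)h^2=\varepsilon+D$ and using (1), we get

$$(\varepsilon+G)\frac{d}{dt}h^2=\dot D-h^2\dot G=\lambda(h^2G-D)=\lambda\varepsilon(1-h^2). \tag{5}$$

This is a linear equation for $1-h^2$, with solution

$$1-h(t)^2=\big(1-h(0)^2\big)\exp\Big(-\int_0^t\frac{\lambda\varepsilon}{\varepsilon+G(\tau)}\,d\tau\Big).$$

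Since $h(0)^2=\varepsilon/(\varepsilon+G(0))\in(0,1]$, it follows that $0\le1-h\le1-h^2\le e^{-ct}$ with $c=\lambda\varepsilon/(\varepsilon+M^2)$. □

**Corollary 5** (Maximum-margin convergence of AdaDelta). *Under Assumption 2, for any $\varepsilon>0$ and $\rho\in[0,1)$, every AdaDelta flow satisfies $\theta(t)=\hat w\log t+O(\sqrt{\log t})$. In particular,*

$$\lim_{t\to\infty}\frac{\theta(t)}{|\theta(t)|}=\frac{\hat w}{|\hat w|},$$

*which is the direction of the unique KKT point of the hard-margin SVM problem.*

*Proof.* By Lemma 4, Theorem 3 applies with $a=h$. Hence $\theta(t)/\log t\to\hat w\ne0$, and normalising gives the limit. □

This completes the proof of the theorem of [2]. That work also suggests that an exponential tail should be enough, and the same argument confirms this in the following form.

**Remark 6** (Losses with exponential tails). Corollary 5 also holds, for separable data, with $\mathcal L(\theta)=\sum_n\ell(x_n\cdot\theta)$, provided that $\ell\ge0$ is continuously differentiable and that there are constants $b,B>0$ with

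$$b\min\{1,e^{-u}\}\le-\ell'(u)\le Be^{-u}\qquad\text{for all }u\in\mathbb R.$$

The logistic loss qualifies, with $b=\frac12$ and $B=1$. Only two steps of the proof change.

First, $\ell(u)\to\infty$ as $u\to-\infty$. Since the loss does not increase, each $x_n\cdot\theta(t)$ is bounded below. So $g$ is bounded, and the rest of Lemma 4 is unchanged.

Second, the $n$th summand in (3) becomes $s_n\big(-t\,\ell'(x_n\cdot\theta)-\alpha_n\big)$. Take $t\ge t_0:=\max\{1,\alpha_1/b,\dots,\alpha_N/b\}$.

- If $s_n\ge0$, the summand is at most $Bs_ne^{-s_n}\le B$.
- If $s_n<0$ and $\alpha_n=0$, it is negative.
- If $s_n<0$ and $\alpha_n>0$, it is at most $|s_n|\big(\alpha_n-b\min\{t,e^{|s_n|}\}\big)$. This is positive only when $e^{|s_n|}<\alpha_n/b$, so it is at most $\alpha_n^2/b$.

Integrating from $t_0$ gives $|r(t)|^2=O(\log t)$ as before.
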